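# The Largest Learning Rate of Decentralized Stochastic Gradient Descent with a Gradient Table

Claude

*Autonomous unpublished manuscript*

## Abstract

The decentralized method EDSGD avoids full gradients by blending a recursive gradient estimator with a table of old gradients. Its analysis fixes the blending weight $\rho$ at a single value. We ask how large the learning rate can be for each $\rho\in(0,1]$, and we answer with matching upper and lower bounds. The network, the recursion and the table each impose a limit. Beyond the table's limit, stale gradients can push the iterates uphill fast enough to keep them away from stationary points for an arbitrarily long time. For a single worker and $\rho=1$, this shows that the largest learning rate of nonconvex SAGA is $\Theta(n^{-2/3}/L)$, although quadratic problems tolerate order $n^{-1/2}/L$. Our convergence theorem also improves the known complexities of variance-reduced gradient tracking with one gossip step per iteration.

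## Introduction

Consider $K$ workers that hold $n$ samples each and jointly solve

$$\min_{x\in\mathbb R^d}F(x)=\frac1K\sum_{k=1}^K f^{(k)}(x),\qquad f^{(k)}=\frac1n\sum_{i=1}^n f_i^{(k)},\tag{1}$$

where the components are $L$-smooth and possibly nonconvex. Zhan, Wu, and Gao (2022) proposed EDSGD for this problem. It combines gradient tracking with an estimator that moves from SARAH to SAGA as a weight $\rho$ goes from 0 to 1. For batch size $s$, they set $\rho=s/(2n)$ and gave a sufficient condition on the learning rate $\eta$.

It is not clear that this choice of $\rho$ is needed. A larger $\rho$ forgets old errors faster, and $\rho=1$ makes the estimator unbiased. We therefore ask: *what is the largest learning rate $\eta^*$ at which EDSGD has a convergence guarantee, as a function of $\rho$, $s$ and the network?* The answer is

$$\frac1{\eta^*L}\;\asymp\;\frac1\gamma+\frac1{\sqrt{Ks\rho}}+\min\Big\{\Big(\frac{\rho n^2}{Ks^3}\Big)^{1/2},\Big(\frac{n^2}{Ks^3}\Big)^{1/3}\Big\}.\tag{2}$$

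Here $\gamma=\min\{1-\lambda_2,(1+\lambda_K)^2/2\}$, where $\lambda_2$ and $\lambda_K$ are the second largest and the smallest eigenvalues of the mixing matrix.

Our contributions are as follows.

- We prove (2) for all $\rho\in(0,1]$ and $s\le n/2$. The constants are absolute if $\rho\le s/n$, or if the last term exceeds a threshold depending on the network. Otherwise they depend on the network alone.
- We identify the failure behind the last term. Beyond it, for every horizon there is a problem on which, with probability at least $1/2$, no iterate has a small gradient. The initial gap does not grow with the horizon.
- We obtain the complexities in the last row of Table 1.

| Method | Sample | Communication | Gossip steps per iteration | Full gradients |
|---|---|---|---|---|
| DEAREST (Luo and Ye 2022) | $\sqrt{Kn}$ | $(1-\lambda)^{-1/2}$ | many | yes |
| GT-SARAH (Xin, Khan, and Kar 2022a) | $\sqrt{Kn}+\frac{K}{(1-\lambda)^2}+\frac{K^{2/3}n^{1/3}}{1-\lambda}$ | $(1-\lambda)^{-2}$ to $(1-\lambda)^{-3}$ | one | yes |
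| EDSGD, as originally claimed | $\frac{\sqrt{Kn}}{1-\lambda}$ | $(1-\lambda)^{-1}$ | one | no |
| EDSGD, this paper | $\sqrt{Kn}+\frac K{1-\lambda}$ | $(1-\lambda)^{-1}$ | one | no |

Table 1: Coefficients of $\epsilon^{-2}$ for $K\le n$ and a positive semidefinite mixing matrix with spectral gap $1-\lambda$.

## Related Works

The estimator of EDSGD is ZeroSARAH (Li and Richtárik 2021), which combines SARAH (Nguyen et al. 2017) with SAGA (Defazio, Bach, and Lacoste-Julien 2014). Reddi et al. (2016) proved that a version of SAGA converges on nonconvex problems with learning rate of order $n^{-2/3}/L$. Xin, Khan, and Kar (2022b) extended this to networks. These conditions are sufficient only. Oracle lower bounds cannot show that they are necessary, because the optimal dependence on $n$ is $\sqrt n$, also under individual smoothness (Peng, Tang, and Jia 2026).

For gradient tracking (Di Lorenzo and Scutari 2016; Nedić, Olshevsky, and Shi 2017) without variance reduction, essentially linear dependence on the gap was obtained by Koloskova, Lin, and Stich (2021) and Alghunaim and Yuan (2022). Tian, Chai, and Xu (2026) computed exact worst-case rates of two tracking methods. The quantity $\chi$ below appears, up to constants, in the strongly convex analysis of Alghunaim, Cai, and Sayed (2026). With variance reduction, DEAREST attains the optimal orders in Table 1 by using many gossip steps per iteration.

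Our main construction borrows two ideas from the SGD lower bounds of Drori and Shamir (2020). Noise can lift an iterate onto a plateau, and an objective need only be bounded below along the trajectory. In their setting the adversary supplies the noise. Here the noise dies out when the iterates stop, so it must sustain the motion that creates it, much as in a Brownian ratchet (Reimann 2002). Our convergence proof uses a virtual iterate in the spirit of Mania et al. (2017).

## The Largest Learning Rate of EDSGD

**Algorithm 1: EDSGD.** All workers start from $x_0$, with $u_{-1}=v_{-1}=0$ and table entries $g_{i,-1}=0$. At iteration $t$, worker $k$ does the following. We omit the index $k$ where possible.

1. Draw a uniformly random subset $\mathcal S_t$ of its samples, independently of all other draws. Its size is $s_0$ for $t=0$ and $s$ afterwards.
2. Set $v_0=\frac1{s_0}\sum_{i\in\mathcal S_0}\nabla f_i(x_0)$, and for $t\ge1$,
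$$v_t=(1-\rho)v_{t-1}+\frac1s\sum_{i\in\mathcal S_t}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-1})\big)+\rho\Big(\frac1s\sum_{i\in\mathcal S_t}\big(\nabla f_i(x_{t-1})-g_{i,t-1}\big)+\frac1n\sum_{i=1}^n g_{i,t-1}\Big).\tag{3}$$
3. Set $u_t^{(k)}=\sum_jw_{kj}u_{t-1}^{(j)}+v_t^{(k)}-v_{t-1}^{(k)}$ and $x_{t+1}^{(k)}=\sum_jw_{kj}x_t^{(j)}-\eta u_t^{(k)}$.
4. Set $g_{i,t}=\nabla f_i(x_t)$ for $i\in\mathcal S_t$, and keep the other entries.

**Assumption 1.** Every $\nabla f_i^{(k)}$ is $L$-Lipschitz, and $\Delta=F(x_0)-\inf F$ is finite.

**Assumption 2.** The matrix $W=[w_{kj}]$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_K>-1$.

Define

$$\sigma^2=\frac1{Kn}\sum_{k,i}\|\nabla f_i^{(k)}(x_0)\|^2,\qquad \chi=\max\Big\{\frac1{1-\lambda_2},\frac1{(1+\lambda_K)^3}\Big\},\qquad B=\frac{n^2}{Ks^3}.$$

For $K=1$, set $\gamma=\chi=1$ and ignore conditions on $\lambda_2$. We always have $\gamma\le1$ and $\chi\le\gamma^{-3/2}$. The right side of (2) is

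$$\Gamma=\frac1\gamma+\Gamma_{\rm rec}+\Gamma_{\rm tab},\qquad \Gamma_{\rm rec}=\frac1{\sqrt{Ks\rho}},\qquad\Gamma_{\rm tab}=\min\{\sqrt{\rho B},B^{1/3}\}.$$

With $\bar x_t$ the average iterate, we measure accuracy by

$$\mathcal M_t=\mathbb E\|\nabla F(\bar x_t)\|^2+\frac{L^2}K\sum_k\mathbb E\|x_t^{(k)}-\bar x_t\|^2.$$

Given $W,n,s,\rho,L$, call $\eta$ *admissible* if there is a finite $M$ such that

$$\sum_{t\ge0}\mathcal M_t\le M(L\Delta+\sigma^2)$$

for every dimension, every problem and every $s_0$. This is the usual dimension-free $O(1/T)$ guarantee, with an arbitrary constant. Let $\eta^*$ be the supremum of the admissible learning rates.

Below, $c$, $C$ and $\lesssim$ involve absolute constants only. The symbol $C_W$ denotes a constant that depends only on $W$ and may change from line to line.

**Theorem 1.** *Let $\chi_\rho=\min\{\chi,\rho^2\gamma^{-3}\}$ and $\Gamma'=(KB\chi_\rho)^{1/4}$. Under Assumptions 1–2, if $\eta L\le c/(\Gamma+\Gamma')$, then*

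$$\sum_{t\ge0}\mathcal M_t\lesssim\frac{L\Delta+\sigma^2}{\eta L}+\Big(\chi+\frac1{K\rho s_0}\Big)\sigma^2.$$

**Theorem 2.** *Let $s\le n/2$. The learning rate $\eta$ is not admissible in each of the following cases:*

*(a) $\eta L>5(1-\lambda_2)$ or $\eta L>(1+\lambda_K)^2/2$;*

*(b) $\rho\le1/2$ and $\eta L>3/\Gamma_{\rm rec}$;*

*(c) $\rho\ge Cs/n$, $\Gamma_{\rm tab}\ge C_W$ and $\eta L\ge C/\Gamma_{\rm tab}$.*

*In case (c), there are $\epsilon>0$ and $\Delta_0<\infty$ with the following property. For every $T$, there is a problem with $\Delta\le\Delta_0$ and $\sigma=\epsilon$ on which, with probability at least $1/2$, we have $\|\nabla F\|\ge\epsilon$ at every local and average iterate up to time $T$.*

All counterexamples use $s_0=n$, so they do not exploit an inaccurate initialization. In case (c), the dimension grows with $T$.

**Corollary 1.** *Let $s\le n/2$. If $\rho\le s/n$ or $\Gamma_{\rm tab}\ge C_W$, then $c/\Gamma\le\eta^*L\le C/\Gamma$. In all other cases, the same holds with constants depending only on $W$.*

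For a single worker, the table's limit cannot be detected on quadratics.

**Proposition 1.** *For $K=1$ and quadratic components, every $\eta$ with $\eta L\le c\min\{1,\sqrt{s\rho},s/\sqrt n\}$ is admissible.*

**Remark 1 (Choice of $\rho$).** Suppose all components equal $\frac m2x^2+x$. Then $\mathbb E\bar x_t$ follows gradient descent, and letting $m\to0$ shows that $M\ge1/(\eta L)$. So, in the setting of Corollary 1, every guarantee of the above form has a sample coefficient of order at least

$$Ks\Gamma=\frac{Ks}\gamma+\sqrt{\frac{Kn}{\vartheta}}+\min\big\{\sqrt{\vartheta Kn},(Kn)^{2/3}\big\},\qquad\vartheta=\frac{\rho n}s.$$

The optimal order $\sqrt{Kn}$ therefore requires $\rho\asymp s/n$. The unbiased choice $\rho=1$ costs $(Kn)^{2/3}$.

**Remark 2 (Communication and sample complexity).** Let $W\succeq0$, which can be arranged by using $(I+W)/2$, and write $\lambda=\lambda_2$. Take

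$$s=\lceil(1-\lambda)\sqrt{n/K}\rceil,\qquad s_0=\lceil\sqrt{n/K}\rceil,\qquad\rho=s/(2n).$$

Theorem 1 allows $\eta\asymp(1-\lambda)/L$ and gives the last row of Table 1, multiplied by $(L\Delta+\sigma^2)/\epsilon^2$. The sample complexity is independent of the network once $n\gtrsim K/(1-\lambda)^2$, and the term $Ks/\gamma$ in Remark 1 shows that this condition is needed. The corresponding condition for GT-SARAH is $n\gtrsim K/(1-\lambda)^6$.

The proof does not use the signs of the entries of $W$. Replacing $W$ by a Chebyshev polynomial in $W$ therefore gives the orders of DEAREST without any full gradient.

**Remark 3 (Negative eigenvalues).** Theorem 1 of Zhan, Wu, and Gao (2022) does not hold as stated. Take $K=2$, $\lambda_2=-\lambda=-0.999$, $s=\sqrt n$ and $n$ large. That theorem permits $\eta L=(1-\lambda^2)/1010$, which exceeds $(1-\lambda)^2/2$. The proof of Theorem 2(a) then gives a strongly convex problem on which $\mathbb E\bar x_t$ is unbounded.

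## Theoretical Analysis

We multiply all components by $\eta$. The learning rate becomes 1, the smoothness constant becomes $\ell=\eta L$, and $\Delta,\sigma$ refer to the rescaled problem. Put $R=n/s$, the mean lifetime of a table entry.

Capital letters stack the workers' vectors, and norms and inner products are averaged over workers. For arrays indexed by samples, they are averaged over samples too. A bar denotes the average over workers, and a tilde the deviation from it. Let

$$G_t=(\nabla f^{(k)}(x_t^{(k)}))_k,\qquad E_t=V_t-G_t,\qquad D_t=X_{t+1}-X_t.$$

Since $\bar u_t=\bar v_t$, we have $\bar d_t=-\bar g_t-\bar e_t$. Let $\mathcal F_t$ be generated by the draws up to time $t$. A sequence is *predictable* if its term at time $t+1$ is $\mathcal F_t$-measurable, as is the case for $X_t$. For a fixed horizon $T$, write $[Z]^2=\sum_{t<T}\mathbb E\|Z_t\|^2$.

Let $r_{i,t}=\nabla f_i(x_{t+1})-\nabla f_i(x_t)$ and $b_{i,t}=\nabla f_i(x_t)-g_{i,t}$. Equation (3) becomes

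$$e_{t+1}=(1-\rho)e_t+\xi_{t+1},\qquad \xi_{t+1}=\Big(\frac1s\sum_{i\in\mathcal S_{t+1}}-\frac1n\sum_{i=1}^n\Big)(r_{i,t}+\rho b_{i,t}).\tag{4}$$

Set $\Xi_0=E_0$ and $N=[\Xi]$. Given $\mathcal F_t$, the vectors $\xi_{t+1}^{(k)}$ are centered and independent. Their second moments are $q\operatorname{Var}_i(r_{i,t}+\rho b_{i,t})$, where $q=\frac{n-s}{s(n-1)}\le\frac1s$, with $q=0$ if $s=n$. In particular, $[\bar\xi]^2=N^2/K$.

### Convergence

The first lemma charges the staleness of the table to a reference path, which may move more slowly than the iterates.

**Lemma 1.** *Let $\hat x_t$ be predictable with $\hat x_0=x_0$. Put $\hat d_t=\hat x_{t+1}-\hat x_t$ and $Z_t=(x_t^{(k)}-\hat x_t)_k$. Then*

$$N^2\lesssim\frac{\sigma^2}{s_0}+\frac{\ell^2}s[D]^2+\frac{\rho^2}s\big(R\sigma^2+R^2\ell^2[\hat d]^2+\ell^2[Z]^2\big).$$

*Proof.* Suppose a table stores a predictable array $a_t$, and let $\beta_t$ be the current value minus the stored value. Young's inequality gives

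$$\mathbb E\|\beta_{t+1}\|^2=\Big(1-\frac1R\Big)\mathbb E\|\beta_t+a_{t+1}-a_t\|^2\le\Big(1-\frac1{2R}\Big)\mathbb E\|\beta_t\|^2+2R\,\mathbb E\|a_{t+1}-a_t\|^2.\tag{5}$$

For $a_{i,t}=\nabla f_i(\hat x_t)$, summation yields $[\beta]^2\le2R\sigma^2+4R^2\ell^2[\hat d]^2$.

Now take $a_{i,t}=\nabla f_i(x_t)-\nabla f_i(\hat x_t)$, which vanishes at $t=0$. The stored values $a'_t$ satisfy

$$\mathbb E\|a'_t\|^2=(1-1/R)\,\mathbb E\|a'_{t-1}\|^2+\mathbb E\|a_t\|^2/R.$$

Hence $[a']\le[a]$ and $[\beta]\le2\ell[Z]$. The array $b$ is the sum of these two arrays $\beta$. Finally, (4) gives $N^2\le\sigma^2/s_0+\frac2s(\ell^2[D]^2+\rho^2[b]^2)$. ∎

We next use transfer functions in a variable $\zeta$ on the unit circle. A stable causal filter increases $[\cdot]$ by a factor of at most its supremum norm. For a single impulse or a martingale difference input, its $L^2$ norm suffices.

For $w\in(-1,1)$, the identity $|\zeta-w|^2=(1-w)^2+w|\zeta-1|^2$ and a geometric sum give

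$$|\zeta-w|\ge1-|w|,\qquad\Big|\frac{\zeta-1}{\zeta-w}\Big|\le\frac2{1+w},\qquad\Big\|\frac1{\zeta-w}\Big\|_2^2=\frac1{1-w^2}.\tag{6}$$

**Lemma 2.** *With the notation of Lemma 1,*

$$[\tilde X]\le\gamma^{-3/2}\sigma+\frac\ell{\gamma^2}[\hat d]+\frac{2\ell}\gamma[Z]+\frac{2\sqrt{\chi_\rho}}\rho N,\qquad[\tilde D]\le2\sqrt\chi\,\sigma+\frac{2\ell}\gamma[D]+4\sqrt\chi\,N.$$

*Proof.* On an eigenspace of $W$ with eigenvalue $w\ne1$, the filter from $V$ to $-X$ is $\mathcal A=(\zeta-1)/(\zeta-w)^2$. Let $\mathcal B=1/(\zeta-w)^2$. The filters from the increments $V_t-V_{t-1}$ to $-X$ and $-D$ are $\zeta\mathcal B$ and $\zeta\mathcal A$. By (6),

$$\|\mathcal A\|_\infty\le2/\gamma,\qquad\|\mathcal A\|_2^2\le4\chi,\qquad\|\mathcal B\|_\infty\le\gamma^{-2},\qquad\|\mathcal B\|_2^2\le\gamma^{-3}.$$

The filters from $\Xi$ to $E$ and to the increments of $E$ have supremum norms at most $1/\rho$ and $2$.

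For $\tilde X$, split $V=\hat G+(G-\hat G)+E$, where $\hat G_t=(\nabla f^{(k)}(\hat x_t))_k$. The increments of $\hat G$ consist of an initial impulse of norm at most $\sigma$, followed by terms of norm at most $\ell\|\hat d_t\|$. Also $\|G_t-\hat G_t\|\le\ell\|Z_t\|$. Applying the filter bounds to each part gives the first inequality. For the second, split $V=G+E$ and use $\|G_{t+1}-G_t\|\le\ell\|D_t\|$. ∎

*Proof of Theorem 1.* We obtain the reference path by removing recent noise from the average iterate:

$$\hat x_t=\bar x_t-\varepsilon_t,\qquad\varepsilon_{t+1}=(1-\ell)\varepsilon_t-\bar e_t,\qquad\varepsilon_0=0.$$

Then $\hat d_t=-\bar g_t+\ell\varepsilon_t$ and $\|Z_t\|^2=\|\tilde X_t\|^2+\|\varepsilon_t\|^2$. Thus $\|\hat d_t+\nabla F(\hat x_t)\|\le2\ell\|Z_t\|$. Since $\ell\le1/2$, the descent lemma gives

$$[\nabla F(\hat x)]^2+\tfrac12[\hat d]^2\le2\Delta+4\ell^2[Z]^2.\tag{7}$$

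The filter from $\bar e$ to $\ell\varepsilon$ has supremum norm at most 1 and $L^2$ norm at most $\sqrt\ell$. Therefore

$$[\bar e]^2\le\frac{N^2}{K\rho},\qquad\ell^2[\varepsilon]^2\le\frac{\min\{\rho,\ell\}}{K\rho^2}N^2.$$

Put $\Theta=\min\{\rho,\ell\}/K+\ell^2\chi_\rho$. Using $\bar d=\hat d-\ell\varepsilon-\bar e$, Lemma 2 and $\ell\le c\gamma$, we get

$$[D]^2\lesssim[\hat d]^2+\Big(\frac1{K\rho}+\chi\Big)N^2+\chi\sigma^2,\qquad\ell^2[Z]^2\lesssim c^4[\hat d]^2+\frac{\Theta N^2}{\rho^2}+\frac{\sigma^2}\ell.\tag{8}$$

Insert the first bound into Lemma 1. The resulting $N^2$ term can be absorbed because $\frac{\ell^2}s(\frac1{K\rho}+\chi)\le2c^2$. This leaves

$$\frac{N^2}{\rho^2}\lesssim\frac{\ell^2}s(\rho^{-2}+R^2)[\hat d]^2+\ell^2[Z]^2+\Big(\frac1{s_0\rho^2}+\frac{\ell^2\chi}{s\rho^2}+\frac Rs\Big)\sigma^2.\tag{9}$$

The condition on $\ell$ gives $\Theta\le2c$ and

$$\Theta\,\frac{\ell^2}s(\rho^{-2}+R^2)\le\frac{\ell^2}{Ks\rho}+\frac{\ell^4}{\gamma^3}+\ell^2\min\{\rho,\ell\}B+\ell^4KB\chi_\rho\le4c^2.$$

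These two bounds imply $\Theta\ell^2\chi/(s\rho^2)\le\chi$ and $\Theta R/s\le1/\ell$. Moreover, $\Theta/\rho^2\le\frac1{K\rho}+\frac1\ell$. For small $c$, substituting (9) into (8) now yields

$$\ell^2[Z]^2\le\frac1{16}[\hat d]^2+C\Big(\frac1\ell+\chi+\frac1{K\rho s_0}\Big)\sigma^2.$$

Together with (7), this bounds $[\nabla F(\hat x)]^2$ and $\ell^2[Z]^2$ uniformly in $T$. Since $\|\nabla F(\bar x_t)\|\le\|\nabla F(\hat x_t)\|+\ell\|Z_t\|$ and $\|\tilde X_t\|\le\|Z_t\|$, undoing the scaling completes the proof. ∎

*Proof of Proposition 1.* The Hessian $H$ of $F$ satisfies $0\preceq H\preceq\ell I$. Write $x=x^\circ-(\zeta-1+H)^{-1}e$, where $x^\circ$ is the gradient descent path. Its steps satisfy $[d^\circ]^2\le2\Delta$. Choose

$$\varepsilon=-\frac{\zeta-1}{\zeta-1+1/R}\,(\zeta-1+H)^{-1}e,\qquad\hat x=x-\varepsilon.$$

Then $\hat d=d^\circ+\varepsilon/R$. By (6), $[\varepsilon]^2\le4RN^2/\rho^2$ and $[D]^2\lesssim\Delta+N^2/\rho$.

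Lemma 1 now bounds $N^2$ by $C\frac{\ell^2}s(\frac1\rho+R)N^2$ plus a problem-independent multiple of $\Delta+\sigma^2$. The first term can be absorbed. The claim follows from $\nabla F(x_t)=-d_t-e_t$. ∎

### Divergence Caused by the Network and the Recursion

*Proof of Theorem 2(a).* Let $x_0=0$, and let every component of worker $k$ be $\frac12x^\top H_kx+\langle\Psi_k,x\rangle$. Write $H$ for the block diagonal operator with blocks $H_k$. Since $\mathbb EE_t=0$, the means $Y_t=\mathbb EX_t$ satisfy

$$Y_{t+2}=(2W-H)Y_{t+1}-(W^2-H)Y_t,\qquad Y_0=0,\quad Y_1=-\Psi.$$

The symmetric operator $\mathcal T(\zeta)=(\zeta-W)^2+(\zeta-1)H$ is positive definite for large real $|\zeta|$. Suppose it has a negative eigenvalue at a real point of modulus at least 1. Then it is singular at a real $\zeta$ with $|\zeta|>1$. Choose $\Psi\neq0$ in its kernel. The recursion gives

$$\langle\Psi,Y_{t+1}+(\zeta-2W+H)Y_t\rangle=-\zeta^t\|\Psi\|^2.$$

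So $Y_t$ is unbounded. If $F$ is strongly convex, then $\mathcal M_t$ is unbounded too. It remains to choose $H$.

If $\ell>(1+\lambda_K)^2/2$, take $d=1$ and $H_k=\ell$. Then $\mathcal T(-1)$ has a negative eigenvalue.

If $\ell>5\delta$ with $\delta=1-\lambda_2$, take an eigenvector $\varphi$ for $\lambda_2$ with mean square 1, and put $\Phi_k=(1,\varphi_k)\in\mathbb R^2$. Let $\Pi_k$ be the orthogonal projection onto the span of $\Phi_k$, and set $H_k=\ell(\bar\Pi-\Pi_k)$. Then $\|H_k\|\le\ell$ and $\bar H=0$. Since $\frac1K\sum_k\Phi_k\Phi_k^\top=I$, we have $\langle\Phi,H\Phi\rangle=-\ell$. Hence

$$\langle\Phi,\mathcal T(1+\delta)\Phi\rangle=5\delta^2-\delta\ell<0.$$

Moving every $H_k$ slightly toward $\ell I$ preserves this inequality and makes $F$ strongly convex. ∎

For Remark 3, use the first case with distinct $H_1,H_2$ slightly below $\ell$. If $\mathbb E\bar x_t$ were bounded, then $\mathbb E\bar g_t=-\mathbb E\bar d_t$ would be bounded too. These two quantities determine $Y_t$, which is a contradiction.

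*Proof of Theorem 2(b).* Let $Q_i$ be the reflection of $\mathbb R^2$ in the line at angle $\pi i/n$, so that $Q_i^2=I$ and $\sum_iQ_i=0$. Give every worker the components

$$f_i(x)=\tfrac12x^\top(mI+hQ_i)x+\langle a,x\rangle,\qquad h=3\sqrt{Ks\rho},\quad\|a\|=1,$$

where $0<m\le\ell-h$ will be small. Take $x_0=0$ and $s_0=n$, so that $b_0=0$.

By (5), $[b]\le2R\ell[D]$ and $[b]\le[b+r]$. The second inequality says that $2\sum_{t<T}\mathbb E\langle r_t,b_t\rangle\ge-(h^2+m^2)[D]^2$. The centered version of $r_{i,t}$ is $r_{i,t}-md_t=hQ_id_t$. Thus (4) gives

$$\sum_{t=1}^T\mathbb E\|\Xi_t\|^2\ge q\big((1-\rho)h^2-O(m)\big)[D]^2,$$

where $O(m)$ is uniform in $T$. Let $S=\sum_{t\ge0}\mathbb E\|\bar d_t\|^2$. Since $q\ge1/(2s)$ and $\rho\le1/2$,

$$\sum_{t\ge1}\mathbb E\|\bar\xi_t\|^2\ge\big(\tfrac94\rho-O(m)\big)S.$$

Solving the linear recursion for the average gives

$$\bar d_t=-(1-m)^ta-\sum_{j=1}^t\nu_{t-j}\bar\xi_j,\qquad\nu_t=(1-\rho)^t-m\sum_{j<t}(1-m)^{t-1-j}(1-\rho)^j.$$

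By Fatou's lemma, $\liminf_{m\to0}\sum_t\nu_t^2\ge1/(2\rho)$. Orthogonality of the $\bar\xi_j$ then gives $S\ge1+S$ for small $m$, so $S=\infty$. Since $\nabla F(\bar x_{t+1})-\nabla F(\bar x_t)=m\bar d_t$, we conclude that $\sum_t\mathcal M_t=\infty$. ∎

### Failure Caused by the Table

We first build a problem, called a *block*, on which the algorithm ends higher than it starts, in expectation. One coordinate slides downhill for about one table lifetime, which makes the stored gradients stale. Refreshing them then kicks many other coordinates onto plateaus. We obtain Theorem 2(c) by starting a new block at every iteration.

We use absolute constants $c_0,c_1,C_1,C_2$, fixed in this order. The constant $c_0$ is defined in Step 3 below, and we set $c_1=c_0/96$ and $C_1=54/(c_0c_1^2)$. The constant $C_2\ge C_1$ is sufficiently large. Define $\kappa,\mu,A,\Lambda$ by

$$\kappa^2\mu B=C_1,\qquad\mu=\min\{\rho,\kappa\},\qquad A=\frac{\kappa R}{Ks},\qquad\Lambda=c_1A.$$

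Then $\kappa\le\sqrt{C_1}/\Gamma_{\rm tab}$. Also $B\le R^2$ gives $\kappa R\ge\kappa^{-1/2}$. Under the hypotheses of (c), we may therefore assume that $\kappa$ is as small as we wish in terms of $W$, and that

$$\mu R\ge C_2,\qquad\frac{\kappa^2R}{Ks}=\frac{C_1}{\mu R}\le\frac{C_1}{C_2}.\tag{10}$$

Pair the samples within each worker. This gives $J=K\lfloor n/2\rfloor$ pairs. Set $\varsigma_i=1$ for the first member of a pair, $\varsigma_i=-1$ for the second, and $\varsigma_i=0$ for an unpaired sample. The block has one coordinate $z$ and one coordinate $y_j$ for each pair. A sample $i$ in pair $j$ has the loss

$$f_i(z,y)=\psi(z)+\sum_{j'=1}^Jh(y_{j'})-\varsigma_i\,\kappa R^2\,\alpha(z/R-2)\,\omega(y_j/R).\tag{11}$$

The four scalar functions are as follows.

- $\alpha$ is a fixed smooth function, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$.
- $\omega$ is a fixed smooth function with compact support, and $\omega(u)=u$ on $[-1,1]$.
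- $\psi(0)=0$, and $\phi=-\psi'$ equals $\kappa$ on $(-\infty,0]$, 1 on $[R/2,5R]$ and 0 on $[6R,\infty)$. It is linear on the two remaining intervals.
- $h(0)=0$, and $h'(y)=\mu\min\{y,\Lambda-y\}$ on $[0,\Lambda]$, with $h'=0$ elsewhere. Thus $h=\mu\Lambda^2/4$ on $[\Lambda,\infty)$.

Every component is $O(\kappa)$-smooth. Every local average equals $F_0=\psi(z)+\sum_jh(y_j)$, which is $\kappa$-smooth. Since $Kn/3\le J\le Kn/2$,

$$\tfrac13c_1^2C_1R\le J\mu\Lambda^2\le C_1R.\tag{12}$$

By (10) and (12), we have $\|\nabla F_0\|\le2\mu R$ and $\|\nabla f_i\|\lesssim\kappa R$ everywhere.

**Lemma 3.** *Run Algorithm 1 on (11) from the origin with $s_0=s$. For each pair $j$, with probability at least $2c_0$, all workers have $y_j\ge\Lambda$ at all sufficiently large times.*

*Proof.* **Step 1: the start.** All component gradients are $O(\kappa R)$. By (4), so are $\xi_t$ and the increments of $e_t$ and $v_t$, on every sample path. The filters in Lemma 2 have exponentially decaying impulse responses. Hence, in every coordinate and at all times,

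$$|x_t^{(k)}-\bar x_t|\le C_W\kappa R\le R/8.\tag{13}$$

Let $t_0$ be the first time at which $\bar z_t\ge R$. While all workers have $z<2R$, all samples have the same gradient and every $y$-coordinate stays zero. During this period, the $z$-coordinates satisfy $|\xi_t^z|\le\rho$, $|e_t^z|\le1$ and $|v_t^z|\le2$. By (13), the period includes $t_0$, and $\bar z_{t_0}\le R+2$.

Before $t_0$, the mean force $\bar\phi_t=\frac1K\sum_k\phi(z_t^{(k)})$ is at least $\kappa$. The strong law for bounded martingale differences gives $\sum_{u<t}\bar e_u^z=o(t)$ almost surely. So $t_0$ is almost surely finite. We condition on $\mathcal F_{t_0}$ and shift time so that $t_0=0$.

**Step 2: $z$ passes $3R$ and does not return.** Let $T_0=\lceil3R\rceil$, and put

$$\mathsf D^2=\sum_{t=0}^{T_0-1}\mathbb E\|D_t\|^2,\qquad\mathsf N^2=\sum_{t=1}^{T_0}\mathbb E\|\Xi_t\|^2.$$

Equation (4) and the gradient bounds give $\mathsf N^2\lesssim\frac{\kappa^2}s(\mathsf D^2+\rho^2R^3)$. Splitting $D$ into its average and its deviation gives

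$$\mathsf D^2\lesssim\rho^2R^3+\frac{1+\mathsf N^2/K}\rho+C_W(1+\kappa^2\mathsf D^2+\mathsf N^2).$$

The three terms account for $\bar g$, $\bar e$ and $\tilde D$. Inputs from before time 0 are bounded by a constant, so they contribute only $C_W$ to the last term. By (10) and the smallness of $\kappa$, we can absorb the terms containing $\mathsf D^2$. We obtain

$$\mathsf D^2\lesssim\rho^2R^3,\qquad\mathsf N^2\lesssim\kappa^2\rho^2R^3/s.\tag{14}$$

Let $\tau$ be the first $t$ with $|\sum_{u=0}^{t-1}\bar e_u^z|>R/8$, and put $z_t^\circ=\bar z_0+\sum_{u=0}^{t-1}\bar\phi_u$. For $t<\tau$, (13) gives $|z_t^{(k)}-z_t^\circ|\le R/4$.

The sequence $z^\circ$ is nondecreasing. Before $\tau$, it increases at unit speed while it is at most $19R/4$, and it stops before reaching $7R$. Consequently,

$$z_t^{(k)}>3R\quad\text{for }T_0\le t<\tau,\qquad\text{and}\qquad\sum_{0\le t<\tau}\bar\phi_t\le7R.\tag{15}$$

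For $T_0<t<\tau$, all samples of a worker have the same $z$-derivative at time $t-1$, and likewise at time $t$. So the conditional second moment of $\xi_t^z$ is at most $\rho^2/s$ times the mean square of the stored $z$-derivatives.

An entry survives for $R$ steps on average. Entries present at time $T_0$ thus contribute $O(R(\kappa R)^2)$ to the expected sum of these mean squares. Later entries contribute at most $7R$, by (15) and $\phi^2\le\phi$. With (14), this gives

$$\mathbb E\sum_{1\le t<\tau}\|\Xi_t^z\|^2\lesssim\kappa^2\rho^2R^3/s.$$

The event $\{t<\tau\}$ belongs to $\mathcal F_{t-1}$, so $\mathsf M_t=\bar e_0^z+\sum_{u=1}^t\bar\xi_u^z\mathbf 1_{u<\tau}$ is a martingale. For $t\le\tau$,

$$\sum_{u=0}^{t-1}\bar e_u^z=\sum_{u=0}^{t-1}(1-\rho)^{t-1-u}\mathsf M_u.$$

Doob's inequality now yields

$$\mathbb P(\tau<\infty)\le\mathbb P\Big(\sup_t|\mathsf M_t|>\frac{\rho R}8\Big)\lesssim\frac1{(\rho R)^2}+\frac{\kappa^2R}{Ks}.$$

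By (10), this probability is at most $c_0$ when $C_2$ is large enough.

**Step 3: a pair lifts its coordinate.** Let $t_+$ and $t_-$ be the first positive times at which the first and the second member of pair $j$ are drawn. Consider the event

$$t_+>T_0,\qquad R\le t_--t_+\le2R.\tag{16}$$

Both samples are missed up to time $T_0$ with probability at least $(1-2/R)^{T_0}$. The first member is then drawn strictly before the second with probability at least $1/3$. The remaining wait is geometric with mean $R$. So, for $R\ge10$, the probability of (16) is bounded below by an absolute constant, which we call $4c_0$.

Let $T_1=\lceil1/\mu\rceil$ and $I=(t_+,t_++T_1]\cup(t_-,t_-+T_1]$. Let $\mathsf L$ be the total lifetime of all table entries written at times in $I$, divided by $Kn$. Membership in $I$ is predictable, so $\mathbb E\mathsf L\le2T_1$. With probability at least $2c_0$, therefore, (16) holds, $\tau=\infty$, and $\mathsf L\le2T_1/c_0$.

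Work on this event and write $y=y_j$. We prove by induction on $t$ that

$$|y_t^{(k)}|\le R\ \text{ for all }t,\qquad y_t^{(k)}=0\ \text{ for }t\le t_+,\qquad y_t^{(k)}\ge\Lambda\ \text{ for }t>t_+,\ t\notin I.\tag{17}$$

The middle statement holds because no nonzero $y$-derivative is evaluated before $t_+$. For the others, assume (17) at all times before $t$. Recursion (3) is linear in the gradients. Its $y$-coordinate therefore splits as $v^h-v^p$, where $v^h$ comes from $h$ and $-v^p$ comes from the last term of (11).

The part $v^p$ is nonzero only at the worker that owns the pair. By (15)–(17), it satisfies $v_u^p=(1-\rho)v_{u-1}^p+\rho\iota_u$, where

$$\iota_u=KA\Big(\mathbf 1_{u=t_+}-\mathbf 1_{u=t_-}+\frac1R\mathbf 1_{t_+<u\le t_-}\Big).$$

From time $t_+$ on, the partial sums of $\iota$ lie in $[KA,3KA]$. Hence

$$\big(1-(1-\rho)^{t-t_+}\big)A\le\frac1K\sum_{u<t}v_u^p\le3A.\tag{18}$$

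By (4), $v^h$ equals $h'(y)$ plus an exponential average of differences. Each difference is the table mean minus the batch mean of the stored values of $h'$. All values of $h'$ lie in $[0,\mu\Lambda]$, and they vanish at times outside $I$. A stored value enters a batch mean only once, and it enters the table mean throughout its lifetime. Thus $|v_u^h|\le2\mu\Lambda$ and

$$\sum_{u<t}|\bar v_u^h|\le\mu\Lambda(2T_1+2T_1+\mathsf L)\le\frac{12\Lambda}{c_0}=\frac A8.\tag{19}$$

Equations (18) and (19) give $|\bar y_t|\le4A$, so $|y_t^{(k)}|\le R$ by (13). If $t>t_+$ and $t\notin I$, then $t-t_+\ge1/\rho$, and they also give

$$\bar y_t\ge(1-e^{-1}-1/8)A\ge A/2.$$

It remains to bound the disagreement at such a time. Since $\rho(1-\rho)^a\le1/(a+1)$ for integers $a\ge0$,

$$|v_u^p|\le KA\Big(\frac1R+\sum_\pm\frac{\mathbf 1_{u\ge t_\pm}}{u-t_\pm+1}\Big).$$

Each of $t_\pm$ is either at least $t$ or less than $t-T_1$. Convolving with the exponentially decaying impulse response of $\mathcal A$ gives

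$$|y_t^{(k)}-\bar y_t|\le C_W\Big(\mu\Lambda+\frac AR+\frac A{T_1}\Big)\le C_W\mu A\le\frac A4.$$

Thus $y_t^{(k)}\ge A/4\ge\Lambda$, which completes the induction. ∎

The next lemma is due to Drori and Shamir (2020). We include a short proof.

**Lemma 4.** *Let $P$ be $L'$-smooth, and let $\mathcal Z$ be a finite nonempty set on which $P-\|\nabla P\|^2/(2L')\ge-\Delta_0$. Then there is an $L'$-smooth function $P^+\ge-\Delta_0$ with the same values and gradients as $P$ on $\mathcal Z$.*

*Proof.* Put $Q(x)=\frac{L'}2\|x\|^2$ and

$$U(x)=\min_{a\in\mathcal Z}\big\{P(a)+\langle\nabla P(a),x-a\rangle+Q(x-a)\big\}.$$

Then $U\ge\max\{P,-\Delta_0\}$. Define $P^+=(U+Q)^{**}-Q$. Both $P+Q$ and $Q-\Delta_0$ are convex, so $\max\{P,-\Delta_0\}\le P^+\le U$. This gives first-order agreement on $\mathcal Z$.

The conjugate $(U+Q)^*$ is a maximum of quadratics with Hessian $I/(2L')$, so it is $1/(2L')$-strongly convex. Hence $P^++Q$ is convex and $2L'$-smooth, and $P^+$ is $L'$-smooth. ∎

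*Proof of Theorem 2(c).* Take a clock coordinate $\theta$ and $T$ copies $p_m=(z_m,y_m)$ of the block. Define

$$P_i(\theta,p_1,\dots,p_T)=-\theta+\sum_{m=1}^T\big(f_i(p_m)+\kappa\,\alpha(m-\theta)\sin z_m\big),$$

and let $P$ be their average. At any $\theta$, at most one factor $\alpha(m-\theta)$ has a nonzero first or second derivative. So all $P_i$ are $L'$-smooth with $L'=C\kappa\ge\kappa$, independently of $T$.

Run the algorithm from the origin with $s_0=n$. At integer $\theta$, every component has $\theta$-derivative $-1$. Hence $\theta_t^{(k)}=t$ on every sample path.

For $t<m$, all gradients in block $m$ vanish, and the block stays at the origin. From time $m$ on, its sine term is switched off. It then evolves exactly as in Lemma 3, using the draws $\mathcal S_m,\mathcal S_{m+1},\dots$

A $\kappa$-smooth function $g$ satisfies $g-\|\nabla g\|^2/(2L')\ge\inf g$. Applying this to $\psi\ge-6R$ and $h\ge0$ gives

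$$F_0-\frac{\|\nabla F_0\|^2}{2L'}\ge-6R+\frac{\mu\Lambda^2}4\,\#\{j:y_j\ge\Lambda\}.\tag{20}$$

For an integer $T_2$, let $n_m$ count the coordinates $y_j$ of block $m$ that are at least $\Lambda$ on all workers at all times $t\ge m+T_2$. Put $Y_m=\mu\Lambda^2n_m/4-6R$. By Lemma 3, (12) and monotone convergence,

$$\lim_{T_2\to\infty}\mathbb EY_m\ge\tfrac16c_0c_1^2C_1R-6R=3R.$$

Fix $T_2$ so that $\mathbb EY_m\ge2$.

Each $Y_m$ is the same bounded function of the shifted i.i.d. sequence $(\mathcal S_m,\mathcal S_{m+1},\dots)$. This defines $Y_m$ for all $m\ge1$, independently of $T$. The ergodic theorem gives

$$\inf_{t\ge0}\Big(\sum_{m\le t-T_2}Y_m-t\Big)>-\infty\quad\text{almost surely}.$$

By (20), every local or average iterate at a time $t\le T$ satisfies

$$P-\frac{\|\nabla P\|^2}{2L'}\ge\sum_{m\le t-T_2}Y_m-t-6RT_2-\frac1{2L'}.$$

Thus there is a $\Delta_0$, independent of $T$, such that with probability at least $1/2$ the left side is at least $-\Delta_0$ at all these iterates.

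Up to time $T$ there are only finitely many sample paths. Let $\mathcal Z$ collect the local and average iterates of the paths with this property. Apply Lemma 4, and replace each $P_i$ by $P_i-P+P^+$.

The new components are $3L'$-smooth, and $3L'\le\ell$ because $\kappa\le\sqrt{C_1}/\Gamma_{\rm tab}$ and $\ell\ge C/\Gamma_{\rm tab}$. Their average $P^+$ has initial gap at most $\Delta_0$, and $\sigma=1$. On the selected paths, the algorithm sees the same gradients as before and produces the same iterates. The $\theta$-derivative of $P^+$ is $-1$ at all of them. Undoing the scaling gives the claim with $\epsilon=1/\eta$. Since $T$ is arbitrary, $\eta$ is not admissible. ∎

*Proof of Corollary 1.* If $\rho\le s/n$, then $\Gamma'\le\gamma^{-3/4}\le\Gamma$. In general,

$$\Gamma'\le(K\gamma^{-3})^{1/4}(\rho^2B)^{1/4}\le(K\gamma^{-3})^{1/4}\max\{1,\Gamma_{\rm tab}\}^{3/4}.$$

So $\Gamma'\le\Gamma$ also when $\Gamma_{\rm tab}\ge K\gamma^{-3}$, and $\Gamma'\le C_W\Gamma$ always. Theorem 1 gives the lower bounds on $\eta^*$.

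For the upper bounds, Theorem 2(a) gives $\eta^*L\le5\gamma$. Part (b) covers $\Gamma_{\rm rec}$ unless $\rho>1/2$, in which case $\Gamma_{\rm rec}\le2/\gamma$. If $\rho\le Cs/n$, then $\Gamma_{\rm tab}\le\rho R\,\Gamma_{\rm rec}\le C\Gamma_{\rm rec}$. Otherwise part (c) covers $\Gamma_{\rm tab}$, unless $\Gamma_{\rm tab}\le C_W\le C_W/\gamma$. ∎

## Conclusion

We determined the order of the largest admissible learning rate of EDSGD for every blending weight. The optimal sample complexity requires $\rho\asymp s/n$. A smaller weight lets recursive errors accumulate, and a larger one lets the table push the iterates uphill. Our constants depend on the network only when $\rho>s/n$ and the table term is below a network-dependent threshold. Whether the additional term $\Gamma'$ is necessary in that regime remains open.
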